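# Real-Time Power Control of Multi-Microgrid Systems Under Arbitrary Activation Orders: An Effective-Resistance Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the real-time dispatch algorithm of Wang, Mei, Liu, Yi and Cao for hybrid AC/DC microgrids (MGs), each MG runs on its own clock and the physical network performs part of the computation. This paper asks when that algorithm converges for *every* activation order, with no randomness and no lower bound on any sampling rate. We assume that every MG keeps updating, that sampling rates are bounded above, and that a message is at most a fixed number of its sender's updates old. The network is lossless, with summable transients as in any stable linear model. The answer is governed by price response times effective resistance in the communication graph. If this product is below 1, the algorithm converges globally, generation limits included, for explicitly bounded constant step sizes. With a single AC MG and some generator strictly inside its limits at the optimum, the constant improves to 2 for small steps. This extends, in matrix form, to AC MGs that communicate pairwise. The constant 2 is optimal on every graph: above it, a system with one AC MG and one dispatchable MG fails under a periodic order, however small the steps. The main tool is a sharp energy inequality for Gauss–Seidel relaxation in arbitrary order.

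**Index Terms**—Asynchronous control, economic dispatch, hybrid AC/DC microgrids, effective resistance.

## I. Introduction

MGs with different owners rarely share a clock. Wang et al. [1] proposed two dispatch algorithms for this situation. The first, ASDPD, is a primal–dual iteration with auxiliary flow variables. The second, RTASDPD, drops these variables and reads the power imbalance from local frequency and voltage measurements. It is the one intended for operation. For RTASDPD, [1] shows that equilibria are optimal, but its convergence theorem concerns only ASDPD.

The related convergence theory falls into three groups. The first treats activations as independent random variables, following ARock [2]. This is the approach of [1], and it remains in use [3]. The second studies frequency controllers in continuous time. Distributed averaging control is stable under time-scale separation [4], and locally stable under bounded delays subject to matrix inequalities [5]. A redesigned primal–dual controller tolerates all constant delays [6]. These results do not allow a controller to stop for arbitrarily long. The third group does allow arbitrary orders, but needs symmetry [7] or a contraction in a weighted maximum norm [8], [9]. RTASDPD has neither property in general (Remark 3).

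The closest linear-algebraic work is that of Bierkens and Ran [10] on D-stability of singular M-matrices with a rank-one perturbation. In our setting, D-stability corresponds to unequal but constant sampling rates. The case in which only one agent sees the imbalance resembles the synchronous incremental cost consensus of Zhang and Chow [11].

Real clocks are periodic, drift and pause, so their ticks are not independent random draws. We therefore ask: *when is the power system a valid solver regardless of the activation order?* Under Assumptions 1 and 2 below, the contributions are as follows.

- On every connected communication graph, we prove global convergence under an explicit condition (Theorem 5). For small dual steps it reduces to $C\rho(d)<1$, where $C$ is the total price response and $\rho(d)$ is at most the resistance diameter. For a settled network with an unsaturated generator, we also give a linear rate (Corollary 6).
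- When the AC MGs communicate pairwise and some generator is unsaturated at the optimum, we prove convergence for small dual steps under a matrix condition with constant 2 (Theorem 8). The proof rests on an energy inequality (Lemma 7) that is, to our knowledge, new.
- We show that 2 is optimal on every graph (Theorem 9). For one AC MG and one dispatchable MG with an interior optimum, this gives the exact threshold (Corollary 10). For general placements of the AC MGs, a factor of two remains between our worst-case bounds.

Section II fixes notation and Section III describes the model. Section IV treats general networks, and Section V establishes the sharp threshold. Section VI works out examples, and Section VII concludes.

## II. Notations and Preliminaries

*Notations*: The MGs form the set $\mathcal N=\{1,\dots,n\}=\mathcal N_{ac}\cup\mathcal N_{dc}$, with $n\ge2$ and $\mathcal N_{ac}\ne\emptyset$. The communication graph is connected and undirected, with weights $w_{ij}\ge0$ (unit weights in [1]). Its Laplacian is $L$, and $\Delta=\max_iL_{ii}$. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_i$ for the $i$th unit vector, $\mathcal P_\Omega$ for projection onto $\Omega$, and $\|x\|_A^2=x^{\mathrm T}Ax$.

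*Preliminaries*: The effective resistance $R_{ij}=(\mathbf 1_i-\mathbf 1_j)^{\mathrm T}L^{+}(\mathbf 1_i-\mathbf 1_j)$ is a metric [12]. By Cauchy–Schwarz, $(x_i-x_j)^2\le R_{ij}\,x^{\mathrm T}Lx$. Define
$$G_z(i,j)=(\mathbf 1_i-\mathbf 1_z)^{\mathrm T}L^{+}(\mathbf 1_j-\mathbf 1_z)=\tfrac12(R_{iz}+R_{jz}-R_{ij}).$$
Then
$$0\le G_z(i,j)\le R_{jz},\qquad L\,G_z(\cdot,j)=\mathbf 1_j-\mathbf 1_z. \tag{1}$$
For a vector $p\ge0$, let
$$\rho(p)=\max_j\sum_zp_zR_{jz},\qquad R=\max_{i,j}R_{ij}.$$
The function $\rho$ is subadditive and $\rho(p)\le R\|p\|_1$. For a probability vector $d$, the triangle inequality gives $R\le2\rho(d)$.

A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. It and all its principal submatrices have entrywise nonnegative inverses [13, Ch. 6].

## III. Real-Time Distributed Algorithm

### A. Economic dispatch model

The dispatch problem, assumed feasible, is
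$$\min\sum_i\Big(\tfrac12a_iP_i^2+b_iP_i\Big)\quad\text{s.t.}\quad\sum_iP_i=P^d,\quad P_i\in\Omega_i=[\underline P_i,\overline P_i],$$
with $a_i>0$. MG $i$ is *dispatchable* if $\underline P_i<\overline P_i$. Its *price response* is $c_i=1/a_i$ in that case and $c_i=0$ otherwise. Let $C=\sum_ic_i>0$, and define
$$s_i(\lambda)=\mathcal P_{\Omega_i}\big((\lambda-b_i)/a_i\big),\qquad S(\lambda)=\sum_is_i(\lambda)-P^d.$$
Each $s_i$ is nondecreasing and $c_i$-Lipschitz. By feasibility $S$ has a zero $\lambda^*$, and by the KKT conditions the unique optimum is $P_i^*=s_i(\lambda^*)$. Let $c_0$ be the sum of $c_i$ over the *unsaturated* MGs, those with $\underline P_i<P_i^*<\overline P_i$.

### B. The algorithm

Activations occur at times $t_0\le t_1\le\cdots$, with ties ordered arbitrarily. At event $k$, only MG $i=i_k$ changes its state. In terms of the price $\lambda=-\mu$, RTASDPD [1, Sec. VI] with constant relaxation $\eta$ reads
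$$r_k=\sum_jw_{ij}(\hat\lambda_{j,k}-\lambda_{i,k})+m_k,\qquad \lambda_{i,k+1}=\lambda_{i,k}+hr_k, \tag{2}$$
$$P_{i,k+1}=(1-\eta)P_{i,k}+\eta\,\mathcal P_{\Omega_i}\big(P_{i,k}+\sigma_g(\lambda_{i,k}+2\sigma_\mu r_k-a_iP_{i,k}-b_i)\big). \tag{3}$$
Here $h=\eta\sigma_\mu$, and $\hat\lambda_{j,k}$ is the price received from MG $j$. The measurement $m_k$ is $-(M_i\dot\omega_i+D_i\omega_i)$ in an AC MG and $-C_i^{dc}V_i\dot V_i$ in a DC MG.

Initial prices are arbitrary and $P_{i,0}\in\Omega_i$. Throughout, the step sizes are positive and *admissible*:
$$\eta\le1,\qquad h\Delta<1,\qquad \sigma_ga_i\le1\ \text{ for dispatchable } i.$$
In particular, $P_{i,k}\in\Omega_i$ for all $k$. Put $\theta=\sigma_g\min\{a_i:c_i>0\}\in(0,1]$.

### C. Asynchrony and the physical network

Call the last $\tau+1$ values of each MG's price *live* (all its values, if there are fewer). Let $\mathrm{sp}_k$ be the largest live value minus the smallest, just before event $k$.

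**Assumption 1.** Every MG is activated infinitely often, and two activations of the same MG are at least $T>0$ apart. Each $\hat\lambda_{j,k}$ is a live value of MG $j$.

A transmission delay of at most $T_d$ corresponds to $\tau=\lfloor T_d/T\rfloor+1$. Pauses may be arbitrarily long, so the age of a message need not be bounded in seconds or in global events. A *round* is a block of consecutive events in which each MG is activated at least $\tau+1$ times.

Let $e_k=P^d-\sum_iP_{i,k}$ be the imbalance. In a steady state of a lossless network, $\dot\omega=\dot V=0$ and the common frequency deviation is $-e/\sum_{j\in\mathcal N_{ac}}D_j$. Hence MG $i$ measures $d_ie$, where
$$d_i=\frac{D_i}{\sum_{j\in\mathcal N_{ac}}D_j}\quad(i\in\mathcal N_{ac}),\qquad d_i=0\quad(i\in\mathcal N_{dc}).$$

**Assumption 2.** The measurement is $m_k=d_{i_k}e_k+\xi_k$, with
$$|\xi_k|\le o(1)+\sum_{l<k}g_{i_ki_l}(t_k-t_l)\,|P_{i_l,l+1}-P_{i_l,l}|.$$
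The functions $g_{ij}\ge0$ are nonincreasing, and $\gamma:=\max_j\sum_i\sum_{s\ge0}g_{ij}(sT)<\infty$.

By superposition of step responses, this holds for every exponentially stable linear time-invariant network model with the steady state above. The physical graph need not resemble the communication graph. We call the network *settled* if $\xi_k\equiv0$, and then take $\gamma=0$.

**Definition 1.** RTASDPD *converges for all clocks* if $P_k\to P^*$ and $\mathrm{sp}_k\to0$ for every initial state and every realization satisfying Assumptions 1 and 2.

## IV. Convergence Analysis on General Networks

We bound the price spread by the imbalance, the generator lag by the price movement, and the imbalance by the spread and the lag. None of these bounds depends on the activation order.

### A. Price spread

Define
$$\delta=\frac{(1-h\Delta)^{-\tau}-1}{\Delta},\qquad\rho_\tau=\rho(d)+\delta.$$
The function $\Phi$ in the next proof is a weighted form of the potential that Coppersmith, Tetali and Winkler [14] introduced for two adversarially scheduled random walks. We use it as a barrier and add a correction for stale values.

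**Lemma 1.** Let $\epsilon>0$, and suppose $|m_k|\le p_{i_k}-\epsilon$ for all $k\ge k_0$. Once $\lceil\mathrm{sp}_{k_0}/(h\epsilon)\rceil$ rounds have elapsed, $\mathrm{sp}_k\le\rho(p)+\delta\|p\|_1$.

*Proof.* Let $\Phi(i,j)=\rho(p)-\sum_zp_zG_z(i,j)$. It is symmetric, and (1) gives
$$0\le\Phi\le\rho(p),\qquad L\Phi(\cdot,j)=p-\|p\|_1\mathbf 1_j.$$
For $0\le s\le\tau$, let $\beta_s=\|p\|_1\big((1-h\Delta)^{s-\tau}-1\big)/\Delta$. These numbers decrease from $\beta_0=\delta\|p\|_1$ to $0$, and $(1-h\Delta)\beta_s=\beta_{s+1}+h\|p\|_1$.

Give each pair of live values, owned by MGs $i$ and $j$, an allowance:

- $\Phi(i,j)+\beta_0$ if $i\ne j$;
- $\Phi(i,i)+\beta_0-\beta_s$ if $i=j$ and the values are $s$ updates apart.

The excess of a pair is its absolute difference minus its allowance. Let $\mathrm{ex}_k$ be the positive part of the largest excess. Allowances are nonnegative, so $\mathrm{ex}_{k_0}\le\mathrm{sp}_{k_0}$.

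Event $k$ creates the value
$$x=(1-hL_{ii})\lambda_{i,k}+h\sum_lw_{il}\hat\lambda_{l,k}+hm_k,$$
a convex combination of live values plus $hm_k$. Let $y$ be another value that remains live, owned by MG $j$. If $j\ne i$, then
$$|x-y|\le\Phi(i,j)-hp_i+\beta_0+\mathrm{ex}_k+h(p_i-\epsilon).$$
If $j=i$, then $y$ is $s\le\tau-1$ updates older than $\lambda_{i,k}$, and
$$\begin{aligned}|x-y|&\le\Phi(i,i)-h(p_i-\|p\|_1)+\beta_0-(1-hL_{ii})\beta_s+\mathrm{ex}_k+h(p_i-\epsilon)\\&\le\Phi(i,i)+\beta_0-\beta_{s+1}+\mathrm{ex}_k-h\epsilon.\end{aligned}$$
In both cases the new pair has excess at most $\mathrm{ex}_k-h\epsilon$. Hence $\mathrm{ex}_k$ never increases. A round replaces all live values, so it lowers $\mathrm{ex}_k$ by at least $h\epsilon$ or brings it to zero. ∎

### B. Generator lag and power imbalance

Let $q_{i,k}=s_i(\lambda_{i,k})-P_{i,k}$, so that
$$\sum_is_i(\lambda_{i,k})-P^d=-e_k+\sum_iq_{i,k}. \tag{4}$$

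**Lemma 2.** For $i=i_k$,
$$|P_{i,k+1}-P_{i,k}|\le\eta|q_{i,k}|+2c_ih|r_k|,\qquad|q_{i,k+1}|\le(1-\eta\theta)|q_{i,k}|+3c_ih|r_k|.$$

*Proof.* Both claims are trivial if $c_i=0$. Otherwise, the map $P\mapsto\mathcal P_{\Omega_i}(P+\sigma_g(\lambda_{i,k}-a_iP-b_i))$ is nondecreasing and $(1-\theta)$-Lipschitz, and it fixes $s_i(\lambda_{i,k})$. It therefore moves $P_{i,k}$ by $\vartheta q_{i,k}$ for some $\vartheta\in[\theta,1]$. Since $\sigma_g\le c_i$, (3) gives
$$|P_{i,k+1}-P_{i,k}-\eta\vartheta q_{i,k}|\le2c_ih|r_k|.$$
Finally, $s_i(\lambda_i)$ changes by at most $c_ih|r_k|$. ∎

**Lemma 3.** Let $\epsilon>0$. Suppose that for all $k\ge k_0$,
$$|\xi_k|\le p_{i_k}-\epsilon,\qquad\mathrm{sp}_k\le Z,\qquad|r_k|\le Q,\qquad\|q_k\|_1\le K.$$
Define
$$\mathcal I=\{\lambda:|S(\lambda)|\le\|p\|_1+K\},\qquad\ell=Z+hQ+\rho(d)\|p\|_1.$$
Let the live values at $k_0$ be within $\ell_0$ of the interval $\mathcal I$. Once $\lceil\ell_0/(h\epsilon)\rceil$ rounds have elapsed, all live values stay within $\ell$ of $\mathcal I$, and
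$$|e_k|\le\|p\|_1+2K+C\ell.$$

*Proof.* We bound the live values from above; the lower bound is symmetric. We may assume $\Lambda=\sup\mathcal I<\infty$. By (1), the vector $\psi=\sum_{j,z}p_jd_zG_z(\cdot,j)$ satisfies
$$L\psi=p-\|p\|_1d,\qquad0\le\psi\le\rho(d)\|p\|_1.$$
Subtract $\psi_j$ from each live value of MG $j$, and let $\bar y_k$ be the largest result. By (2), the new shifted value $y=\lambda_{i,k+1}-\psi_i$ obeys
$$y\le\bar y_k+h\big(m_k-(L\psi)_i\big)\le\bar y_k+hd_i(e_k+\|p\|_1)-h\epsilon.$$

If $e_k\le-\|p\|_1$, then $y\le\bar y_k-h\epsilon$. Otherwise, (4) gives $S(\min_j\lambda_{j,k})<\|p\|_1+K$. Then $\min_j\lambda_{j,k}\le\Lambda$, and so $y\le\Lambda+Z+hQ$.

Thus $(\bar y_k-\Lambda-Z-hQ)^+$ starts at most at $\ell_0$, never increases, and falls by at least $h\epsilon$ per round until it vanishes. From then on, all live values are at most $\Lambda+\ell$.

With both bounds in force, monotonicity of the $s_i$ shows that the left side of (4) has absolute value at most $\|p\|_1+K+C\ell$. The bound on $e_k$ follows. ∎

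### C. Convergence for all clocks

From now on, let $E,Z,Q,K$ be the upper limits of $|e_k|$, $\mathrm{sp}_k$, $|r_k|$, $\|q_k\|_1$. Let $W_i$ be the upper limit of $|\xi_k|$ along the activations of MG $i$. Put $W=\sum_iW_i$ and $Y=E+2W$.

**Lemma 4.** Under Assumptions 1 and 2, these quantities are finite, and
$$Z\le\rho_\tau Y,\qquad Q\le(1+\Delta\rho_\tau)Y, \tag{5}$$
$$K\le3C\sigma_\mu Q/\theta,\qquad W\le5\eta\gamma C\sigma_\mu Q/\theta, \tag{6}$$
$$E\le W+2K+C\big(Z+hQ+\rho(d)W\big). \tag{7}$$

*Proof.* The generations stay in a bounded box, so $E$ is finite. By Assumption 2, so is $W$.

Apply Lemma 1 with $p_i=Ed_i+W_i+2\epsilon$ and let $\epsilon\to0$. Since $R\le2\rho(d)$,
$$Z\le\rho(d)E+RW+\delta(E+W)\le\rho_\tau Y.$$
By (2), $Q\le\Delta Z+E+W$. This proves (5).

Lemma 2 gives $\limsup|q_{j,k}|\le3c_j\sigma_\mu Q/\theta$, and then bounds the upper limit of the increments of $P_j$ by $5\eta c_j\sigma_\mu Q/\theta$. Counted backwards from any event, the earlier activations of MG $j$ have ages at least $0,T,2T,\dots$. The contribution of any fixed event to $\xi_k$ tends to zero. Summing Assumption 2 over the receiving MGs therefore gives (6).

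For (7), apply Lemma 3 with $p_i=W_i+2\epsilon$ and the bounds $Z+\epsilon$, $Q+\epsilon$, $K+\epsilon$, and let $\epsilon\to0$. ∎

**Theorem 5.** RTASDPD converges for all clocks if
$$\Gamma:=C\Big[\rho_\tau+\frac{\sigma_\mu}{\theta}(7+20\eta\gamma)(1+\Delta\rho_\tau)\Big]<1. \tag{8}$$
In particular, if $C\rho(d)<1$, it converges for all clocks whenever $\sigma_\mu$ is sufficiently small.

*Proof.* Since $C\rho(d)<1$, (7) gives $Y\le4W+2K+ChQ+CZ$. Inserting (5), (6) and $h\le\sigma_\mu/\theta$ yields $Y\le\Gamma Y$. Hence $Y=0$, and so $E=Z=K=0$.

By (4), every live value $v$ satisfies
$$|S(v)|\le|e_k|+\|q_k\|_1+C\,\mathrm{sp}_k. \tag{9}$$
All $s_i$ are nondecreasing, so $\sum_i|s_i(v)-P_i^*|=|S(v)|$. Therefore
$$\|P_k-P^*\|_1\le|e_k|+2\|q_k\|_1+2C\,\mathrm{sp}_k, \tag{10}$$
which tends to zero. Finally, $\Gamma\to C\rho(d)$ as $\sigma_\mu\to0$. ∎

**Corollary 6.** Suppose that the network is settled, $c_0>0$, and (8) holds. From some event on, $\|P_k-P^*\|_1$ has an upper bound that is multiplied by $(1+\Gamma)/2$ at least once every $31N$ rounds, where
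$$N=\frac{n}{hc_0(1-\Gamma)}.$$

*Proof.* Choose $y_0>0$ such that $|S(\lambda)|\le2y_0$ implies $|S(\lambda)|\ge c_0|\lambda-\lambda^*|$. Say that $\mathcal H(y)$ holds if, at all subsequent events,
$$|e_k|\le y,\qquad\mathrm{sp}_k\le\rho_\tau y,\qquad|q_{i,k}|\le3c_i\sigma_\mu(1+\Delta\rho_\tau)y/\theta.$$
By the preceding proof, $\mathcal H(y_0)$ eventually holds. By (10), $\mathcal H(y)$ bounds the dispatch error by $3y$.

Assume $\mathcal H(y)$ with $y\le y_0$. Then $|r_k|\le(1+\Delta\rho_\tau)y$, and by (9) all live values are within $2y/c_0$ of $\lambda^*$. Put $n\epsilon=(1-\Gamma)y/10$ and $y'=\Gamma y+4n\epsilon$. We proceed in three stages.

1. Lemma 3 with $p=\epsilon\mathbf 1$ gives $|e_k|\le\Gamma y+2n\epsilon$ after $\lceil20N\rceil$ rounds.
2. Lemma 1 with $p=(\Gamma y+2n\epsilon)d+\epsilon\mathbf 1$ gives $\mathrm{sp}_k\le\rho_\tau y'$ after $\lceil10N\rceil$ more rounds, because $\rho_\tau<1/c_0$. From then on $|r_k|\le(1+\Delta\rho_\tau)y'$.
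3. After $\lceil2/(\eta\theta)\rceil$ more rounds, Lemma 2 gives the lag bound with $y$ replaced by $y'+(y-y')/6=(1+\Gamma)y/2$.

Thus $\mathcal H((1+\Gamma)y/2)$ holds. Condition (8) implies $1\le1/(\eta\theta)\le N/14$, so the three stages take at most $31N$ rounds. ∎

**Remark 1.** Condition (8) can be met in every system. Multiplying all costs by a constant and dividing $\sigma_g$ by it leaves $P^*$ and $\theta$ unchanged, and divides $C$ by that constant. The cost of this rescaling is a smaller $c_0$ in Corollary 6.

**Remark 2.** If $h\Delta\tau\le1/2$, then $\delta\le2h\tau$. For given $C,\rho(d),\Delta,\theta,\gamma$ and step sizes, the tolerated $\tau$ does not depend on $n$. At comparable sampling rates, $\tau$ updates of one MG span about $n\tau$ global events. The bound stated for ASDPD in [1] allows $O(\sqrt n)$ global events.

## V. Sharp Threshold

### A. An energy inequality

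For a Stieltjes matrix $A$ and sources bounded by $p$, the usual comparison principle bounds relaxation iterates entrywise by $A^{-1}p$. The next lemma shows that the *energy* of $A^{-1}p$ is also an upper bound, whatever the order of the updates and the signs of the sources.

**Lemma 7.** Let $A$ be a Stieltjes matrix with $hA_{ii}\le1$ for all $i$. Consider
$$x_{k+1}=x_k+h\big(u_k-(Ax_k)_{i_k}\big)\mathbf 1_{i_k},$$
where every index occurs infinitely often and $|u_k|\le p_{i_k}$ for $k\ge k_0$. Then
$$\limsup_k\|x_k\|_A\le\|p\|_{A^{-1}}.$$

*Proof.* Let $v=A^{-1}p$. For $F\subseteq\mathcal N$, let $H_Fx$ be the vector that agrees with $x$ on $F$ and satisfies $(AH_Fx)_j=0$ for $j\notin F$. Define
$$J_F(x)=\|H_Fx\|_A^2-\|H_Fv\|_A^2,\qquad\mathcal K=\{x:J_F(x)\le0\text{ for all }F\}.$$
The set $\mathcal K$ is convex and contains $0$. Taking $F=\mathcal N$ shows that $\|x\|_A\le\|p\|_{A^{-1}}$ on $\mathcal K$.

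*Step 1: two facts about $H_F$.* The vector $v-H_Fv$ vanishes on $F$, and $A(v-H_Fv)$ equals $p\ge0$ off $F$. Hence $v-H_Fv\ge0$.

Next, let $j\notin F$, $F'=F\cup\{j\}$ and $\varphi=H_{F'}\mathbf 1_j$. Then $H_{F'}x=H_Fx+(x-H_Fx)_j\varphi$. The two terms are $A$-orthogonal, because $\varphi$ vanishes on $F$ and $AH_Fx$ vanishes off $F$. Also $(A\varphi)_j=\|\varphi\|_A^2$. Therefore
$$\|H_{F'}x\|_A^2-\|H_Fx\|_A^2=\|\varphi\|_A^2\,(x-H_Fx)_j^2=\frac{(AH_{F'}x)_j^2}{\|\varphi\|_A^2}. \tag{11}$$

*Step 2: invariance of $\mathcal K$.* Let $x\in\mathcal K$. Let $y$ differ from $x$ only in coordinate $i$, with $|(Ay)_i|\le p_i$. Choose $F$ to maximize $J_F(y)$. If $i\notin F$, then $J_F(y)=J_F(x)\le0$.

Suppose $i\in F$. Maximality and the first equality in (11) give
$$|(y-H_Fy)_j|\le(v-H_Fv)_j\qquad(j\notin F).$$
Since the off-diagonal entries of $A$ are nonpositive,
$$\begin{aligned}|(AH_Fy)_i|&=\Big|(Ay)_i+\sum_{j\notin F}|A_{ij}|(y-H_Fy)_j\Big|\\&\le p_i+\sum_{j\notin F}|A_{ij}|(v-H_Fv)_j=(AH_Fv)_i.\end{aligned}$$
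The last expression in (11), applied to the pair $F\setminus\{i\}\subset F$, now yields
$$J_F(y)\le J_{F\setminus\{i\}}(y)=J_{F\setminus\{i\}}(x)\le0.$$
Thus $y\in\mathcal K$. The update in the lemma equals $(1-hA_{ii})x+hA_{ii}y$ with $(Ay)_i=u_k$, so it preserves $\mathcal K$.

*Step 3: initial data.* From $k_0$ on, split $x_k$ into the forced solution starting at $0$ and the unforced solution $x_k'$. The former stays in $\mathcal K$. Let $z=A^{-1}\mathbf 1>0$. If $|x'|\le tz$ entrywise, an update at $i$ gives $|x_i'|\le t(z_i-h)$. Hence the bound $t$ contracts by the factor $1-h/\max_iz_i$ whenever all indices have been updated, and $x_k'\to0$. ∎

The choice $u_k=p_{i_k}$ gives $x_k\to v$, so the bound is attained for every $A$ and $p$.

### B. Convergence below the threshold

**Theorem 8.** Suppose $c_0>0$, and suppose there is $\alpha>0$ such that
$$\alpha d_id_j\le w_{ij}\quad(i\ne j),\qquad\operatorname{diag}(c)\prec2\,(L+\alpha dd^{\mathrm T}). \tag{12}$$
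Then, for fixed $\eta,\sigma_g,\tau,\gamma$, there is $\bar\sigma>0$ such that RTASDPD converges for all clocks whenever $\sigma_\mu<\bar\sigma$.

The first inequality in (12) holds for some $\alpha>0$ exactly when the AC MGs are pairwise neighbors.

*Proof.* The matrix $A=L+\alpha dd^{\mathrm T}$ is Stieltjes, and $A\mathbf 1=\alpha d$. Choose $\nu<2$ with $\operatorname{diag}(c)\preceq\nu A$. Below, $\sigma_\mu$ is small enough that $hA_{ii}\le1$. All constants are independent of $\sigma_\mu$, the clocks and the initial state.

*Step 1: a bound on the prices.* For small $\sigma_\mu$, (5) and (6) give $W\le Y/4$, and so $Y\le2E$. Consequently
$$Z,Q=O(E),\qquad K,W=O(\sigma_\mu E),\qquad E\le\sum_i(\overline P_i-\underline P_i). \tag{13}$$
Since $c_0>0$, the function $S$ takes both signs. Apply Lemma 3 as in the proof of (7). For small $\sigma_\mu$ and $\epsilon$, its interval $\mathcal I$ lies in a fixed bounded set. Hence $x_k=\lambda_k-\lambda^*\mathbf 1$ eventually satisfies $\|x_k\|_\infty\le U$ for a constant $U$.

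*Step 2: reformulation.* Write $s_j(\lambda_{j,k})-P_j^*=\kappa_{j,k}x_{j,k}$ with $0\le\kappa_{j,k}\le c_j$, taking $\kappa_{j,k}=c_j$ if $x_{j,k}=0$. For an unsaturated MG, this secant slope is bounded below when $|x_{j,k}|\le U$. So eventually $\mathbf 1^{\mathrm T}\kappa_k\ge\underline\kappa$ for a constant $\underline\kappa>0$.

Let $X=\limsup\|x_k\|_A<\infty$. By (4), $e_k=-\kappa_k^{\mathrm T}x_k+\mathbf 1^{\mathrm T}q_k$. Thus $E\le O(X)+K$, and (13) gives $E=O(X)$ for small $\sigma_\mu$.

The upper limit of $|\hat\lambda_{j,k}-\lambda_{j,k}|$ is at most $\tau hQ$. Therefore
$$r_k=-(Ax_k)_{i_k}+d_{i_k}(\alpha d-\kappa_k)^{\mathrm T}x_k+\zeta_k,$$
where $\limsup|\zeta_k|\le K+W+\Delta\tau hQ=O(\sigma_\mu X)$.

*Step 3: the loop gain.* For $0\le\kappa\le c$ and any $x$, Cauchy–Schwarz gives
$$(\kappa^{\mathrm T}x)^2\le(\mathbf 1^{\mathrm T}\kappa)\sum_j\kappa_jx_j^2\le\nu(\mathbf 1^{\mathrm T}\kappa)\|x\|_A^2.$$
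Hence $\|\kappa\|_{A^{-1}}^2\le\nu\mathbf 1^{\mathrm T}\kappa$. From $A\mathbf 1=\alpha d$ we obtain $\|d\|_{A^{-1}}^2=1/\alpha$ and, for large $k$,
$$\|\alpha d-\kappa_k\|_{A^{-1}}^2=\alpha-2\,\mathbf 1^{\mathrm T}\kappa_k+\|\kappa_k\|_{A^{-1}}^2\le\alpha-(2-\nu)\underline\kappa=:\alpha\chi^2,$$
with a constant $\chi\in[0,1)$.

For every $\epsilon>0$, Lemma 7 therefore applies with
$$p=\sqrt\alpha\,\chi X\,d+\big(O(\sigma_\mu X)+\epsilon\big)\mathbf 1.$$
Letting $\epsilon\to0$ yields $X\le\chi X+O(\sigma_\mu X)$. So $X=0$ for small $\sigma_\mu$. Then $E=Z=K=0$, and (10) completes the proof. ∎

### C. Failure above the threshold

**Theorem 9.** Take any connected graph, and label any two MGs as 1 and 2. Let MG 1 be the only AC MG. Let MG 2 be the only dispatchable MG, unsaturated at the optimum. Suppose $c_2R_{12}>2$, the network is settled, and there is no delay. Then, for all admissible step sizes, there is a periodic activation order for which:

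1. the optimum is exponentially unstable;
2. there is a periodic trajectory whose imbalance is not identically zero.

*Proof.* Put $x=\lambda-\lambda^*\mathbf 1$, $P=P_2-P_2^*$ and $\phi(z)=s_2(\lambda^*+z)-P_2^*$. Then $e=-P$. One period of the order has two phases. Each consists of $N'$ cyclic sweeps, with $N'$ large.

In the first phase, all MGs except MG 2 are activated, so $x_2$ and $P$ stay fixed. The other prices perform relaxation for the Stieltjes matrix obtained by deleting row and column 2 of $L$. By Step 3 of Lemma 7 and (1), they converge geometrically to $x_2\mathbf 1-P\,G_2(\cdot,1)$. In particular, $x_1$ tends to
$$z=x_2-R_{12}P.$$

In the second phase, all MGs except MG 1 are activated. Their measurements are zero, so all prices converge geometrically to $x_1$. By Lemma 2, $P$ tends to $\phi(x_1)$.

Thus, as $N'\to\infty$, the continuous period map $\Psi_{N'}$ converges uniformly on bounded sets to
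$$\Psi(x,P)=(z\mathbf 1,\phi(z)).$$
The map $\Psi$ sends the coordinate $z$ to $f(z)=z-R_{12}\phi(z)$.

Near the origin, $\Psi_{N'}$ equals the linear map obtained by removing the generation limits. By the same computation, these linear maps converge to one with eigenvector $(\mathbf 1,c_2)$ and eigenvalue $1-c_2R_{12}<-1$. This proves 1) for large $N'$.

For 2), note that $f(f(z_1))=(c_2R_{12}-1)^2z_1>z_1$ for small $z_1>0$. For large $z_2$, saturation gives $f(f(z_2))<z_2$. Choose $B>\max_{[z_1,z_2]}|f|$, and consider the box
$$z\in[z_1,z_2],\qquad|x_j|\le B\ \ (j\ne2),\qquad P\in\Omega_2-P_2^*.$$
For large $N'$, each component of $\Psi_{N'}^2-\mathrm{Id}$ in these coordinates is nonnegative on its lower face and nonpositive on its upper face. For $z$ and the $x_j$, this follows from the strict inequalities satisfied by $\Psi^2$. For $P$, it holds because generation stays within its limits. By the Poincaré–Miranda theorem, $\Psi_{N'}^2$ has a fixed point in the box. It generates a periodic trajectory starting with $z>0$.

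Suppose $P\equiv0$ on this trajectory. Then $m_k\equiv0$, so Lemma 1 and periodicity force all prices to be equal, and $r_k\equiv0$. Lemma 2 then forces $\phi(x_2)=0$, that is, $x_2=0$. This contradicts $z>0$. ∎

**Corollary 10.** Let MG 1 be the only AC MG and let $c_0>0$. If
$$\sum_jc_jR_{1j}<2,$$
then RTASDPD converges for all clocks when $\sigma_\mu$ is sufficiently small. If only one MG is dispatchable, the network is settled and the sum exceeds 2, then no admissible step sizes give convergence for all clocks.

*Proof.* Here $d=\mathbf 1_1$, so the first inequality in (12) holds for every $\alpha$. For nonzero $x$ with $x_1=0$,
$$\sum_jc_jx_j^2\le\Big(\sum_jc_jR_{1j}\Big)x^{\mathrm T}Lx<2x^{\mathrm T}Lx.$$
By a Schur complement, the second inequality in (12) holds for large $\alpha$. Now apply Theorems 8 and 9. ∎

**Remark 3.** With instantaneous generators, a settled network, no delay and inactive limits, (2) is relaxation for the matrix $L+dc^{\mathrm T}$. Take $d=\mathbf 1_1$ and $c=c_2\mathbf 1_2$, with MGs 1 and 2 not adjacent. No positive diagonal scaling makes this matrix symmetric. Its comparison matrix $L-c_2\mathbf 1_1\mathbf 1_2^{\mathrm T}$ has nonpositive column sums, so it is not an H-matrix either. The criteria of [7]–[9] thus fail however small $c_2$ is. Conversely, for $n=2$ the matrix is D-stable for every $c_2>0$ [10, Cor. 2.14]. An analysis with constant sampling rates and small steps therefore cannot detect the threshold.

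## VI. Case Studies

The following examples are analytical. They use unit weights, $c_0>0$ and small $\sigma_\mu$.

### A. Radial feeder

Let the graph be a path with its only AC MG at one end. If the only dispatchable MG is at the other end and the network is settled, the exact threshold for its price response is $2/(n-1)$.

Now let all MGs have the same price response $\bar c$. The Laplacian grounded at the AC MG has smallest eigenvalue $4\sin^2\frac{\pi}{4n-2}$. Theorem 8 therefore applies when $\bar c<8\sin^2\frac{\pi}{4n-2}$.

### B. AC hub with DC leaves

For a star whose hub is the only AC MG, the grounded Laplacian is the identity. Condition (12) becomes $a_i>1/2$ at each dispatchable leaf, independently of the number of leaves. Theorem 9 shows that $1/2$ cannot be lowered.

### C. Six-MG cost data

The costs in Table I of [1] give $C\approx7.41$. On a ring of six MGs, $R=3/2$, so these costs do not satisfy (8) as they stand. Multiplying them by 12, as in Remark 1, gives $C\rho(d)<0.93$ for every distribution of damping. Theorem 5 then applies with the same optimal dispatch. It covers, in particular, the periodic sampling rates of 10–20 kHz used in [1].

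## VII. Conclusion

We have given conditions under which the real-time algorithm of [1] converges for every activation order, assuming boundedly stale messages, a cap on sampling rates and summable network transients. On every graph, $CR<1$ guarantees convergence for small dual steps. Whenever $CR>2$, some placement of damping and generation defeats all admissible step sizes. For AC MGs that communicate pairwise, with some generator unsaturated at the optimum, the energy inequality yields the optimal constant 2.

Two questions remain open. The first is whether $CR<2$ suffices when the AC MGs do not communicate pairwise. The second is how to treat nonlinear power flow with losses, which Assumption 2 does not cover in general.
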